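# A One-Dimensional Proof of an A-Posteriori Error Estimate for Optimal Control of Heat-Convection Phenomena

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear-quadratic boundary control problem for the heat equation with convection is considered, with positive control costs, bilateral control constraints and Lavrentiev-regularized state constraints. Mechelli and Volkwein bounded the distance from any admissible control to the optimal one in terms of a computable perturbation. A short proof of their theorem is given, under the same hypotheses and with the same constant. On the line through the two controls the cost is a parabola, and the estimate is read off from the position of its vertex. The proof needs no adjoint equation, no integration by parts and no previously established optimality condition.

## 1 Introduction

This paper concerns the heating of a room through its boundary, where both the heaters and the temperature are subject to bounds. If the control is computed from a reduced-order model, e.g., by proper orthogonal decomposition (POD), its distance to the unknown optimal control has to be certified. The main theorem of Mechelli and Volkwein [10, Theorem 5.1] provides such a certificate. Our goal is to simplify its proof.

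The estimate goes back to the perturbation method of [3], which was brought to POD in [12]. It was extended to semilinear problems in [6] and to mixed control-state constraints in [4, 5]. The proof in [10] adds the variational inequality at the optimum to a perturbed one at the approximation. It then determines the sign of the resulting gradient difference by introducing two adjoint states and integrating by parts. In a Hilbert space formulation this last step becomes the strong monotonicity of the gradient, which gives the shortest earlier argument known to us. Recent proofs of related estimates also start from two variational inequalities; cf. [7, Theorem 2.4] and [9, Lemma 7.1]. Without constraints the bound is the residual estimate for a coercive linear equation; see [8, Corollary 6].

Here the cost is expanded once, at the approximation, and only along the line to the optimum. The optimality condition and the monotonicity estimate are then both replaced by one fact: a parabola opening upwards increases to the right of its vertex. The ingredients are classical. Restriction to a segment is the textbook way to derive variational inequalities [11, Chapter 2], and the perturbation is the one of [10, 12], written as a projected gradient; cf. [1]. What we offer is a shortcut rather than a new principle. It removes all PDE computations from the proof in [10], while the saving over the Hilbert space argument is modest; see Remark 3.1.

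Section 2 fixes the setting. The theorem is proved in Section 3, and an explicit example follows in Section 4. Section 5 concludes the paper.

## 2 The optimal control problem

### 2.1 The state equation

The setting is that of [10]. The boundary of a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\le 3$, consists of disjoint parts $\Gamma_{\mathsf c}$ and $\Gamma_{\mathsf{out}}$, the first of positive measure. For $T>0$ and $m\in\mathbb N$ we write $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$, $V=H^1(\Omega)$ and

$$
\mathcal U=L^2(0,T;\mathbb R^m),\qquad \mathcal W=L^2(Q),\qquad W(0,T)=L^2(0,T;V)\cap H^1(0,T;V').
$$

**Assumption 1** *The data satisfy $\lambda>0$, $\gamma_{\mathsf c},\gamma_{\mathsf{out}}\ge0$, $v\in L^\infty(Q;\mathbb R^d)$, $f\in L^2(Q)$, $y_{\mathsf{out}}\in L^2(0,T)$, $y_\circ\in H$ and $b_1,\dots,b_m\in L^\infty(\Gamma_{\mathsf c})$.*

The state $y\in W(0,T)$ of a control $u\in\mathcal U$ is defined by $y(0)=y_\circ$ and

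$$
\langle y_t,\varphi\rangle_{V',V}+a(t;y,\varphi)=\int_\Omega f\varphi\,\mathrm dx+\gamma_{\mathsf{out}}y_{\mathsf{out}}\int_{\Gamma_{\mathsf{out}}}\varphi\,\mathrm ds+\gamma_{\mathsf c}\sum_{i=1}^m u_i\int_{\Gamma_{\mathsf c}}b_i\varphi\,\mathrm ds \tag{1}
$$

for all $\varphi\in V$ and almost all $t$, where

$$
a(t;\varphi,\psi)=\int_\Omega\lambda\nabla\varphi\cdot\nabla\psi+(v(t)\cdot\nabla\varphi)\psi\,\mathrm dx+\gamma_{\mathsf c}\int_{\Gamma_{\mathsf c}}\varphi\psi\,\mathrm ds+\gamma_{\mathsf{out}}\int_{\Gamma_{\mathsf{out}}}\varphi\psi\,\mathrm ds .
$$

To make sense of the problem we recall Lions' theorem [2, Chapter XVIII]. Let a bilinear form on $V$ be measurable in $t$ and uniformly bounded, with $a(t;\varphi,\varphi)\ge c_1\|\varphi\|_V^2-c_2\|\varphi\|_H^2$ for constants $c_1>0$, $c_2\ge0$. Then every right-hand side in $L^2(0,T;V')$ and initial value in $H$ determine a unique solution in $W(0,T)$, which depends linearly and continuously on these data. Moreover, $W(0,T)$ embeds continuously into $C([0,T];H)$, and hence into $\mathcal W$.

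In (1) the form and the right-hand side are bounded by the trace theorem. Young's inequality gives $c_1=\lambda/2$ and $c_2=\lambda/2+\|v\|_\infty^2/(2\lambda)$. Thus $y=\hat y+\mathscr Su$, where $\hat y$ is the state for $u=0$ and $\mathscr S:\mathcal U\to W(0,T)$ is linear and bounded.

### 2.2 The state-constrained optimization problem

**Assumption 2** *We have $y_Q\in\mathcal W$, $y_T\in H$, $\sigma_Q,\sigma_T\ge0$ and $\varepsilon,\sigma_1,\dots,\sigma_m,\sigma_w>0$. The bounds satisfy $u_{\mathsf a}\le u_{\mathsf b}$ in $\mathcal U$ and $y_{\mathsf a}\le y_{\mathsf b}$ in $\mathcal W$.*

The ordering of the bounds only says that admissible controls exist. With an artificial control $w\in\mathcal W$, the regularized constraints are $u_{\mathsf a}\le u\le u_{\mathsf b}$ and $y_{\mathsf a}\le y+\varepsilon w\le y_{\mathsf b}$. We identify $\mathcal Z=\mathcal U\times\mathcal W$ with $L^2(D)$, where $D$ is the disjoint union of $Q$ and $m$ copies of $(0,T)$. The operators

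$$
\mathscr T_\varepsilon(u,w)=(u,\mathscr Su+\varepsilon w),\qquad
\mathscr T_\varepsilon^{-1}(\mathfrak u,\mathfrak w)=\big(\mathfrak u,\varepsilon^{-1}(\mathfrak w-\mathscr S\mathfrak u)\big)
$$

are linear and bounded on $\mathcal Z$. Put $z_{\mathsf a}=(u_{\mathsf a},y_{\mathsf a}-\hat y)$ and $z_{\mathsf b}=(u_{\mathsf b},y_{\mathsf b}-\hat y)$. Then the admissible pairs $z=(u,w)$ form the nonempty, closed and convex set

$$
\mathcal Z^\varepsilon_{\mathsf{ad}}=\mathscr T_\varepsilon^{-1}\mathfrak Z_{\mathsf{ad}},\qquad\text{where}\quad\mathfrak Z_{\mathsf{ad}}=\{\mathfrak z\in\mathcal Z\mid z_{\mathsf a}\le\mathfrak z\le z_{\mathsf b}\text{ a.e. in }D\}.
$$

For $y=\hat y+\mathscr Su$ the reduced cost is

$$
\hat J(z)=\frac{\sigma_Q}2\|y-y_Q\|_{\mathcal W}^2+\frac{\sigma_T}2\|y(T)-y_T\|_H^2+\sum_{i=1}^m\frac{\sigma_i}2\|u_i\|_{L^2(0,T)}^2+\frac{\sigma_w}2\|w\|_{\mathcal W}^2,
$$

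and we study

$$
\min\hat J(z)\quad\text{subject to}\quad z\in\mathcal Z^\varepsilon_{\mathsf{ad}}. \tag{P}
$$

In the Hilbert space $\mathcal Y=\mathcal W\times H\times\mathcal U\times\mathcal W$ the cost reads $\hat J(z)=\frac12\|\mathscr Lz-g\|_{\mathcal Y}^2$ with

$$
\begin{aligned}
\mathscr Lz&=\big(\sqrt{\sigma_Q}\,\mathscr Su,\ \sqrt{\sigma_T}\,(\mathscr Su)(T),\ (\sqrt{\sigma_i}\,u_i)_{1\le i\le m},\ \sqrt{\sigma_w}\,w\big),\\
g&=\big(\sqrt{\sigma_Q}\,(y_Q-\hat y),\ \sqrt{\sigma_T}\,(y_T-\hat y(T)),\ 0,\ 0\big).
\end{aligned}
$$

Dropping the first two components of $\mathscr Lz$ gives

$$
\|\mathscr Lz\|_{\mathcal Y}^2\ge\sigma\|z\|_{\mathcal Z}^2,\qquad\sigma=\min\{\sigma_1,\dots,\sigma_m,\sigma_w\}>0. \tag{2}
$$

In particular, $\mathscr L$ is injective and the convex set $\mathscr L\mathcal Z^\varepsilon_{\mathsf{ad}}$ is closed. This set has exactly one point nearest to $g$, so (P) has a unique solution.

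## 3 A-posteriori error analysis

Let $\mathfrak z^{\mathsf{ap}}\in\mathfrak Z_{\mathsf{ad}}$ be any approximation and $z^{\mathsf{ap}}=\mathscr T_\varepsilon^{-1}\mathfrak z^{\mathsf{ap}}$. A star denotes the Hilbert space adjoint. The gradient of $\hat J\circ\mathscr T_\varepsilon^{-1}$ at $\mathfrak z^{\mathsf{ap}}$ is

$$
\xi=(\mathscr L\mathscr T_\varepsilon^{-1})^\star(\mathscr Lz^{\mathsf{ap}}-g)\in\mathcal Z. \tag{3}
$$

The perturbation is the descent direction $-\xi$, set to zero wherever a bound blocks it:

$$
\zeta=-\xi\,\chi_{D\setminus B},\qquad B=\{\mathfrak z^{\mathsf{ap}}=z_{\mathsf a},\ \xi>0\}\cup\{\mathfrak z^{\mathsf{ap}}=z_{\mathsf b},\ \xi<0\}. \tag{4}
$$

Here $\chi$ denotes a characteristic function. Formula (4) involves only the data and $\mathfrak z^{\mathsf{ap}}$.

**Theorem 3.1** (Mechelli and Volkwein [10, Theorem 5.1]). *Under Assumptions 1 and 2, let $\bar z$ solve* (P).

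1) *$\mathscr T_\varepsilon\bar z$ is the unique minimizer of $\hat J\circ\mathscr T_\varepsilon^{-1}$ over $\mathfrak Z_{\mathsf{ad}}$.*

2) *Let $\mathfrak z^{\mathsf{ap}}\in\mathfrak Z_{\mathsf{ad}}$ and $z^{\mathsf{ap}}=\mathscr T_\varepsilon^{-1}\mathfrak z^{\mathsf{ap}}$. The perturbation* (4), *which is independent of $\bar z$, satisfies*

$$
\langle\xi+\zeta,\mathfrak z-\mathfrak z^{\mathsf{ap}}\rangle_{\mathcal Z}\ge0\quad\text{for all }\mathfrak z\in\mathfrak Z_{\mathsf{ad}}. \tag{5}
$$

*For this and every other $\zeta\in\mathcal Z$ satisfying* (5),

$$
\|\bar z-z^{\mathsf{ap}}\|_{\mathcal Z}\le\frac1\sigma\|\mathscr T_\varepsilon^\star\zeta\|_{\mathcal Z}. \tag{6}
$$

*Proof.* Part 1) holds because $\mathscr T_\varepsilon$ maps $\mathcal Z^\varepsilon_{\mathsf{ad}}$ bijectively onto $\mathfrak Z_{\mathsf{ad}}$. For the choice (4), the integrand in (5) vanishes outside $B$ and is nonnegative on $B$, so (5) holds.

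To prove (6) we may assume $e=\bar z-z^{\mathsf{ap}}\ne0$. Expanding the square and using (3), we obtain

$$
\hat J(z^{\mathsf{ap}}+\tau e)=\hat J(z^{\mathsf{ap}})+\tau\langle\xi,\mathscr T_\varepsilon e\rangle_{\mathcal Z}+\frac{\tau^2}2\|\mathscr Le\|_{\mathcal Y}^2 .
$$

The points with $0\le\tau\le1$ are admissible, and $\tau=1$ is optimal. Since the parabola increases strictly to the right of its vertex $\tau_*$, we have $\tau_*\ge1$. Now (5) with $\mathfrak z=\mathscr T_\varepsilon\bar z$, the Cauchy–Schwarz inequality and (2) give

$$
1\le\tau_*=\frac{-\langle\xi,\mathscr T_\varepsilon e\rangle_{\mathcal Z}}{\|\mathscr Le\|_{\mathcal Y}^2}
\le\frac{\langle\mathscr T_\varepsilon^\star\zeta,e\rangle_{\mathcal Z}}{\|\mathscr Le\|_{\mathcal Y}^2}
\le\frac{\|\mathscr T_\varepsilon^\star\zeta\|_{\mathcal Z}}{\sigma\|e\|_{\mathcal Z}}. \tag{7}
$$

This is (6). □

The proof does not depend on anything that follows.

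*Remark 3.1.* 1) Condition (5) is the perturbed inequality [10, (34)]. Hence Theorem 3.1 covers every perturbation admitted in the original proof.

2) The inequality $\tau_*\ge1$ is equivalent to the first-order condition at $\bar z$ tested with the single point $z^{\mathsf{ap}}$. The usual argument first establishes that condition and then transfers it from $\bar z$ to $z^{\mathsf{ap}}$ by strong monotonicity. The vertex formula does both at once, and the gradient at $\bar z$ is never formed.

3) The perturbation (4) vanishes exactly when $z^{\mathsf{ap}}=\bar z$. One direction is (6). For the other, let $\mathfrak z=z_{\mathsf a}$ where $\xi>0$ and $\mathfrak z=z_{\mathsf b}$ elsewhere. Then $\xi(\mathfrak z-\mathfrak z^{\mathsf{ap}})\le0$ a.e., with strict inequality where $\zeta\ne0$. So if $\zeta\ne0$, the cost initially decreases along the admissible segment from $z^{\mathsf{ap}}$ to $\mathscr T_\varepsilon^{-1}\mathfrak z$, and $z^{\mathsf{ap}}$ is not optimal. ♢

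*Remark 3.2.* An adjoint equation is still useful for evaluating $\xi=(\xi^u,\xi^w)$. Write $z^{\mathsf{ap}}=(u^{\mathsf{ap}},w^{\mathsf{ap}})$ and $y^{\mathsf{ap}}=\hat y+\mathscr Su^{\mathsf{ap}}$, and put $r=\sigma_Q(y_Q-y^{\mathsf{ap}})+\sigma_ww^{\mathsf{ap}}/\varepsilon$. Lions' theorem, applied backwards in time, yields $p\in W(0,T)$ with

$$
-\langle p_t,\varphi\rangle_{V',V}+a(t;\varphi,p)=\langle r,\varphi\rangle_H\quad\forall\varphi\in V,\qquad p(T)=\sigma_T\big(y_T-y^{\mathsf{ap}}(T)\big).
$$

Then

$$
\xi_i^u=\sigma_iu_i^{\mathsf{ap}}-\gamma_{\mathsf c}\int_{\Gamma_{\mathsf c}}b_ip\,\mathrm ds,\qquad\xi^w=\frac{\sigma_w}\varepsilon w^{\mathsf{ap}}. \tag{8}
$$

Indeed, for $z=(u,w)\in\mathcal Z$, testing with $\mathscr Su$ and integrating by parts in time gives

$$
\gamma_{\mathsf c}\sum_{i=1}^m\int_0^Tu_i\int_{\Gamma_{\mathsf c}}b_ip\,\mathrm ds\,\mathrm dt=\langle r,\mathscr Su\rangle_{\mathcal W}+\langle p(T),(\mathscr Su)(T)\rangle_H .
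$$

Hence the pair (8) satisfies $\langle\xi,\mathscr T_\varepsilon z\rangle_{\mathcal Z}=\langle\mathscr Lz^{\mathsf{ap}}-g,\mathscr Lz\rangle_{\mathcal Y}$ for all $z$, which is (3). ♢

*Remark 3.3.* Where $z_{\mathsf a}<z_{\mathsf b}$, formula (4) gives $\zeta=-\min\{0,\xi\}$ on $\{\mathfrak z^{\mathsf{ap}}=z_{\mathsf a}\}$, $\zeta=-\max\{0,\xi\}$ on $\{\mathfrak z^{\mathsf{ap}}=z_{\mathsf b}\}$ and $\zeta=-\xi$ elsewhere. This is the rule [10, (39)], provided the active sets there are read as these contact sets. The next section shows why the reading matters. ♢

## 4 A test example

Take $m=1$, $T=1$, $\sigma_Q=\sigma_T=0$ and $\sigma_1=\sigma_w=1$, so that $\hat J(z)=\frac12\|z\|_{\mathcal Z}^2$ and $\sigma=1$. For a constant $c\in[0,2)$ choose

$$
u_{\mathsf a}=c,\qquad u_{\mathsf b}=3,\qquad y_{\mathsf a}=\hat y-1-2|\mathscr S\mathbf 1|,\qquad y_{\mathsf b}=\hat y+1+2|\mathscr S\mathbf 1|,
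$$

where $\mathbf 1$ is the control identically equal to one. Then $\bar z=(c,0)$, and $z^{\mathsf{ap}}=(2,0)$ is admissible and touches no bound. We find $\xi=(2,0)$ and $\zeta=\mathscr T_\varepsilon^\star\zeta=(-2,0)$, so (6) reads $2-c\le2$. For $c=0$ equality holds. Thus the factor $1/\sigma$ cannot be reduced in general.

For $c=1$, consider instead the active sets of the semismooth Newton method in [10, (19)], which carry the same symbols as those in [10, (39)]. The multiplier there is $\mu_1=-2$, so $\mu_1+\sigma_1(u^{\mathsf{ap}}-u_{\mathsf a})=-1<0$ and the lower control bound is declared active on all of $[0,1]$. The rule [10, (39)] would then return $\zeta=0$, although the error equals $1$. These sets therefore cannot replace the contact sets. The statement of [10, Theorem 5.1] is not affected.

## 5 Conclusions

For positive control costs and a positive regularization parameter, the a-posteriori estimate of [10] follows from a pointwise sign check and the vertex formula for a parabola. The state equation enters only through the linearity and boundedness of $\mathscr S$. The approximation may be any admissible control, whether or not it comes from POD.
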